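# Global Optimality in Log-Star Many Communication Phases: Actor-Critic Methods for Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) state an $\mathcal O(1/T)$ global convergence rate for a decentralized deep neural actor-critic method. Their method uses $\mathcal O(\epsilon^{-3})$ samples and $\mathcal O(\epsilon^{-1})$ phases of sampling and communication, and its error floor depends on the critic network. We improve this result in three ways. First, for policies with Lipschitz scores, we replace $\mathcal O(1/T)$ by $\exp(-\Omega(T^2))$. Second, under weaker conditions on the policy than theirs, we show that $\mathcal O(\epsilon^{-2})$ samples and $\log^*(1/\epsilon)+\mathcal O(1)$ phases suffice, where $\log^*$ is the iterated logarithm. The hidden constants are polynomial in the problem parameters, and neither bound has a critic error. Third, we prove that every method using $\mathcal O(\epsilon^{-2})$ samples needs $\log^*(1/\epsilon)-\mathcal O(1)$ phases. On a graph of diameter $D_{\mathcal G}$, the communication complexity at this sample size is $\Theta(D_{\mathcal G}\log^*(1/\epsilon))$ rounds.

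## 1. Introduction

**1) Background and Motivations:** In decentralized multi-agent reinforcement learning (MARL), $N$ agents act in a common environment and maximize the average of their private rewards. Actor-critic methods proceed in *phases*: the agents collect data, communicate over a graph, and update their policies.

Zhang et al. (2025) study such a method with deep neural network (DNN) critics of width $m$ and depth $D$. After $T$ phases with batch size $M$, their main theorem bounds the optimality gap by

$$
\mathcal O(T^{-1})+\mathcal O(\sqrt{\epsilon_{\rm bias}})+\mathcal O(\sqrt{N/M})+\mathcal O(\epsilon_{\rm critic})+\widetilde{\mathcal O}(N^{1/2}m^{1/32}D^{-11/2}),
$$

plus further gossip and critic terms. Here $\epsilon_{\rm bias}$ and $\epsilon_{\rm critic}$ are the approximation errors of the actor and the critic. The last two displayed terms do not shrink with more data or communication. Moreover, accuracy $\epsilon$ takes order $1/\epsilon$ phases, each of which synchronizes the whole network. This leads to the question we study:

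> **(Q)** How few phases does a decentralized method need to reach global optimality, up to the actor's approximation error alone, with $\mathcal O(\epsilon^{-2})$ samples?

**2) Technical Challenges:**

1. Data from one policy are informative only about nearby policies. Gradient domination bounds the distance to a good policy by $\mathcal O(\log(1/\epsilon))$, so by itself it gives nothing better than logarithmically many local moves.
2. Exploring a larger region in one phase multiplies the sample cost by a covering number that is exponential in the dimension.
3. A lower bound must conceal information over many phases while satisfying the Fisher and compatibility assumptions, which rule out bad local optima.

**3) Our Contributions:**

- **A faster rate.** Natural gradient ascent reaches accuracy $\epsilon$ along a path of length $\mathcal O(\sqrt{\log(1/\epsilon)})$. Following this path on stored data gives the rate $\exp(-\Omega(T^2))$, with one deployed policy per phase (Theorem 5.5).
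- **Log-star many phases.** Exploring large regions at low accuracy, and then rapidly shrinking regions at higher accuracy, takes $\log^*(1/\epsilon)+\mathcal O(1)$ phases and $\mathcal O(\epsilon^{-2})$ samples. No smoothness is required (Theorem 5.6).
- **A matching lower bound.** This phase count is optimal up to an additive constant, even for smooth Fisher-non-degenerate policies with one parameter (Theorem 5.8).

## 2. Related Work

**1) Single-Agent Policy Optimization:** Under Fisher non-degeneracy and compatible approximation, $\widetilde{\mathcal O}(\epsilon^{-2})$ samples suffice for policy gradient methods (Fatkhullin et al., 2023; Mondal and Aggarwal, 2024). With DNN critics, Gaur et al. (2024) obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ and Ganesh et al. (2025) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$. These guarantees use polynomially many phases. The exponent $2$ is therefore known, and our contribution concerns the number of phases. Linear rates are known for log-linear policies under additional distribution mismatch conditions (Yuan et al., 2023).

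Naskar et al. (2026) show that the usual assumptions, when imposed at *every* parameter, already place every policy within the error floor. We therefore impose them only on a superlevel set.

**2) MARL Algorithms:** With linear critics, Chen et al. (2022) use $\widetilde{\mathcal O}(\epsilon^{-3})$ samples and $\widetilde{\mathcal O}(\epsilon^{-1})$ rounds. Zhang et al. (2025) is the closest earlier work. Oh et al. (2026) retain its $\mathcal O(1/T)$ rate while exchanging only rewards. Wang et al. (2026) obtain $\mathcal O(1/\sqrt T)$ with local observations, a setting we do not treat. Appendix A gives a comparison.

**3) Techniques We Borrow:** Optimizing importance-weighted returns on stored episodes is an established idea (Peshkin and Shelton, 2002; Metelli et al., 2018), as is using a critic as a control variate (Jiang and Li, 2016). Our cross-entropy potential is, up to a constant, that of Agarwal et al. (2021). Related square-root length bounds occur for annealing schedules (Štefankovič et al., 2009) and gradient flows (Gupta et al., 2021).

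Agarwal et al. (2017) found a $\log^*$ law in the number of arms for batched best-arm identification. Our shrinking schedule and round-by-round lower bound follow their pattern. Here the $\log^*$ is in the accuracy, and the candidates arise from the geometry of the policy class.

## 3. Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**1) System Model:** The agents form a connected undirected graph $\mathcal G$ of diameter $D_{\mathcal G}$. Agent $i$ has a finite action set $\mathcal A^i$. As in Zhang et al. (2025), all agents observe the state $s$ and the joint action $a$. Agent $i$ alone observes its reward $r^i$, which may be random given $(s,a)$. The joint policy is $\pi_\theta=\prod_i\pi^i_{\theta^i}$, with $\theta\in\mathbb R^n$.

Samples come from one trajectory of the restart kernel $\gamma\mathbb P(\cdot\mid s,a)+(1-\gamma)\delta_{s_0}$, and restarts are observed. An *episode* is the segment between consecutive restarts. Its length $\tau$ satisfies $\Pr(\tau>k)=\gamma^k$ and has mean $H:=1/(1-\gamma)$.

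**2) Problem Statement:** With $\bar r=\frac1N\sum_i r^i$, the objective is

$$J(\theta)=\mathbb E_{\pi_\theta,\mathbb P}\sum_{k\ge0}\gamma^k\bar r_k .$$

A *$T$-phase learner* divides its episodes into $T$ phases. Its actions within a phase do not depend on the rewards of that phase. In a communication *round*, each agent sends one message to each neighbor. A *protocol* holds its rounds after prespecified numbers of episodes.

### 3.2 Preliminaries

Let $\nu_\theta$ be the normalized discounted state-action distribution and $\mathrm{Adv}_\theta$ the advantage function. For differentiable policies, define the score, the Fisher matrix and, when $F$ is invertible, the natural gradient:

$$
\psi_\theta=\nabla\log\pi_\theta(a\mid s),\qquad F(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^\top],\qquad w(\theta)=F(\theta)^{-1}\nabla J(\theta).
$$

We write $\log^{(k)}$ for the $k$-fold natural logarithm and $\log^*x=\min\{k\ge0:\log^{(k)}x\le1\}$. Norms are Euclidean or operator norms. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The following assumption holds throughout.

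**Assumption 3.1 (Boundedness).** Rewards lie in $[0,1]$, all action probabilities are positive, and $|\log\pi_\theta(a\mid s)-\log\pi_{\theta'}(a\mid s)|\le\|\theta-\theta'\|$ for all $s,a,\theta,\theta'$.

For differentiable policies, the last condition is the bound $\|\psi_\theta\|\le1$ of Zhang et al. (2025).

## 4. The Few-Phase Actor-Critic Method for Decentralized MARL

**1) Algorithm Overview:** Put $h=1/(4H)$. Phase $t$ has a radius $R_t\ge h$, a target accuracy $\epsilon_t\le H$, and a failure probability $p_t$. It works in the ball $\mathcal B_t=\{x:\|x-\theta_{t-1}\|\le R_t\}$.

Data are collected at a set $\mathcal C_t$ of *anchors*. If $R_t=h$, then $\mathcal C_t=\{\theta_{t-1}\}$. Otherwise, $\mathcal C_t$ consists of the points of $\theta_{t-1}+(2h/\sqrt n)\mathbb Z^n$ within distance $R_t+h$ of $\theta_{t-1}$. In both cases, every point of $\mathcal B_t$ is within $h$ of an anchor.

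> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Each agent fixes a local critic, using earlier data only.
> 2. For each $y\in\mathcal C_t$, the agents play $G_t$ groups of $M_t$ episodes under $\pi_y$.
> 3. The agents average their lists of temporal-difference (TD) errors over a spanning tree.
> 4. Each agent runs the actor on $\mathcal B_t$ and obtains $\theta_t$.
>
> Output $\theta_T$.

On a breadth-first tree, Step 3 is exact and takes at most $2D_{\mathcal G}$ rounds. Every agent stores the joint parameter and breaks ties by the same rule, so all agents compute the same $\theta_t$. Section 5 specifies $M_t$, $G_t$, and the constants $\mu,\lambda,L_J$ used below.

**2) The Critic Component:** Fix $B\ge1$. Agent $i$ may use any critic $V^i:\mathcal S\to[0,B-1]$, such as a clipped DNN of any size trained on its own rewards. Within an episode, its TD errors are

$$\delta^i_k=r^i_k+\mathbb 1\{k+1<\tau\}V^i(s_{k+1})-V^i(s_k),\qquad 0\le k<\tau.$$

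Their average $\bar\delta_k$ satisfies $|\bar\delta_k|\le B$. It is exactly the TD error of $\bar V=\frac1N\sum_iV^i$ for the reward $\bar r$. Network weights are never averaged, so nonlinearity causes no consensus bias.

**3) The Actor Component:** For an episode played at anchor $y$, define

$$
\rho_k(x)=\prod_{j\le k}\frac{\pi_x(a_j\mid s_j)}{\pi_y(a_j\mid s_j)},\qquad Z(x)=\sum_{k<\tau}\rho_k(x)\bar\delta_k,\qquad \Phi(x)=\frac1H\sum_{k<\tau}\rho_k(x)\,(\psi_x\psi_x^\top)(s_k,a_k).
$$

**Lemma 4.1.** If $\|x-y\|\le h$, then $\mathbb EZ(x)=J(x)-\bar V(s_0)$. If the policy is differentiable, then so is $J$, with $\mathbb E\nabla Z(x)=\nabla J(x)$ and $\mathbb E\Phi(x)=F(x)$.

To estimate one of these means at $x$, take the nearest anchor and compute its $G_t$ group averages. Select the average that is the center of the smallest ball containing more than half of them (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Applied to $Z$, $\nabla Z$ and $\Phi$, this gives $\hat J(x)$, $\hat g(x)$ and $\hat F(x)$. We consider two actors, neither of which samples or communicates.

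- **Natural actor.** Let $I_t=\lceil4L_JR_t/(\mu\epsilon_t)\rceil$ and $\eta_t=R_t/I_t$. Start at $x=\theta_{t-1}$ and repeat the following at most $I_t$ times. Compute $\hat w=\hat F(x)^{-1}\hat g(x)$. Stop if $\hat F(x)$ is singular or $\|\hat w\|\le\epsilon_t/2$. Otherwise move to $x^+=x+\eta_t\hat w/\|\hat w\|$. Return the last point.
- **Search actor.** Let $\zeta_t=\lambda\epsilon_t/(60H)$. Maximize $\hat J$ over a finite $(\zeta_t/H^2)$-net of $\mathcal B_t$. Return the maximizer if its estimate is at least $\hat J(\theta_{t-1})+2\zeta_t$. Otherwise return $\theta_{t-1}$.

**Remark 1.** Zhang et al. (2025) multiply the score by $\hat Q(s,a)-r-\gamma\hat Q(s',a')$. At the Bellman fixed point, this residual has conditional mean zero given $(s,a)$, so it does not estimate the advantage. This is why we use state-value critics. Our proofs use no estimate from that paper.

## 5. Theoretical Convergence Analysis

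Let $\Omega=\{\theta:J(\theta)\ge J(\theta_0)\}$. The first assumption restricts the Fisher and compatibility conditions of Zhang et al. (2025) to $\Omega$.

**Assumption 5.1 (Fisher Non-Degeneracy and Compatibility).** The policy is differentiable. There are $\mu>0$ and a comparator $\pi^*$, with discounted distribution $\nu^*$, such that every $\theta\in\Omega$ satisfies

$$F(\theta)\succeq\mu I,\qquad \mathbb E_{\nu^*}\big(\mathrm{Adv}_\theta-(1-\gamma)w(\theta)^\top\psi_\theta\big)^2\le\epsilon_{\rm bias}.$$

**Assumption 5.2 (Lipschitz Score).** For all $s,a,\theta,\theta'$, we have $\|\psi_\theta-\psi_{\theta'}\|\le\beta\|\theta-\theta'\|$.

This is the usual sufficient condition for smoothness of $J$ (see, e.g., Chen et al., 2022). Appendix B shows that $\nabla J$ is then $L_J$-Lipschitz with $L_J=C(1+\beta)H^3$, where $C\ge1$. The search actor needs only the next condition.

**Assumption 5.3 (Gradient Domination).** There are $J^*\le H$, $b\ge0$ and $\lambda\in(0,1]$ with the following property. Writing $\Delta(\theta)=J^*-b-J(\theta)$, every $\theta\in\Omega$ with $\Delta(\theta)>0$ satisfies

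$$\limsup_{\theta'\to\theta}\frac{J(\theta')-J(\theta)}{\|\theta'-\theta\|}\ge\lambda\Delta(\theta).$$

This condition permits singular Fisher matrices and ReLU kinks. It follows from Assumption 5.1 by a standard argument.

**Lemma 5.4.** Under Assumption 5.1, set $J^*=J(\pi^*)$, $b=H\sqrt{\epsilon_{\rm bias}}$ and $K(\theta)=-\mathbb E_{\nu^*}\log\pi_\theta(a\mid s)$. Then $n\mu\le1$, and on $\Omega$,

$$\Delta(\theta)\le\mathbb E_{\nu^*}[\psi_\theta]^\top w(\theta)\le\|w(\theta)\|\le\|\nabla J(\theta)\|/\mu .$$

In particular, Assumption 5.3 holds with $\lambda=\mu$. If $K(\theta_0)<\infty$, then $\nabla K=-\mathbb E_{\nu^*}\psi_\theta$.

Whenever Assumption 5.1 holds, we use these values of $J^*$, $b$ and $\lambda$. For a sufficiently large universal constant $C_*$, the batch sizes are

$$
M_t=\Big\lceil\frac{C_*\Gamma}{\epsilon_t^2}\Big\rceil,\qquad G_t=\Big\lceil8\log\frac{2|\mathcal C_t|}{p_t}\Big\rceil,\qquad
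\Gamma=\begin{cases}nB^2(1+\beta)^2H^4\mu^{-5}&\text{(natural actor)},\\ nB^2H^4\lambda^{-2}&\text{(search actor)}.\end{cases}
$$

Our first result deploys only the current policy in each phase.

**Theorem 5.5 (Convergence Rate).** Suppose Assumptions 5.1 and 5.2 hold and $K_0:=\sup_{s,a}\log(1/\pi_{\theta_0}(a\mid s))<\infty$. Fix integers $T,M\ge1$ and $p\in(0,1)$. Use the natural actor with $R_t=h$ and $p_t=p/T$. Let $\epsilon_t$ be the larger of terms (1) and (3) below, capped at $H$, so that $M_t\le M$ whenever term (3) is at most $H$. With probability at least $1-p$,

$$
J(\pi^*)-J(\theta_T)\le
\underbrace{H\exp\Big(-\frac{\mu T^2}{64H^2K_0}\Big)}_{(1)}
+\underbrace{H\sqrt{\epsilon_{\rm bias}}}_{(2)}
+\underbrace{\sqrt{C_*\Gamma/M}}_{(3)} .
$$

The second result uses larger radii. Given $\epsilon\in(0,H)$ and $p\in(0,1)$, put

$$L=\log(H/\epsilon),\qquad \kappa=\lambda/(12H),\qquad U=4n\log(14n/\kappa).$$

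Starting from $u_0=L$, define

$$
u_t=\begin{cases}n\log(7u_{t-1}/\kappa)&\text{if }u_{t-1}>U\quad\text{(a wide phase)},\\ u_{t-1}-\kappa&\text{otherwise}\quad\text{(a local phase)}.\end{cases}
$$

Let $T$ be the first index with $u_T\le0$, and set

$$\epsilon_t=\epsilon e^{u_t},\qquad R_t=3(u_{t-1}-u_t)/\lambda,\qquad p_t=p\kappa e^{-u_t}/2.\tag{S}$$

**Theorem 5.6 (Log-Star Many Phases).** Use schedule (S), either with the search actor under Assumption 5.3, or with the natural actor under Assumptions 5.1 and 5.2. With probability at least $1-p$, we have $J^*-J(\theta_T)\le b+\epsilon$. The number of phases satisfies

$$
T\le\log^*\frac H\epsilon+\Big\lceil\frac{12H}{\lambda}\min\Big\{\log\frac H\epsilon,\ 4n\log\frac{168\,nH}{\lambda}\Big\}\Big\rceil ,
$$

and the number of episodes is at most

$$\frac{C\,\Gamma H}{\lambda\epsilon^2}\log\frac{2H}{\lambda p}.$$

The expected number of transitions is $H$ times the number of episodes.

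**Corollary 5.7 (Sample and Communication Complexity).** In the setting of Theorem 5.6, fix $p$ and the problem parameters, and let $\epsilon\to0$.

(a) Accuracy $b+\epsilon$ is reached with $\mathcal O(\epsilon^{-2})$ samples and $2D_{\mathcal G}(\log^*(1/\epsilon)+\mathcal O(1))$ rounds.

(b) For every fixed $T\ge1$, it is reached in $T$ phases with $\mathcal O\big(\epsilon^{-2}(\log^{(T)}\frac1\epsilon)^n\log^{(T+1)}\frac1\epsilon\big)$ samples.

The iterated logarithms cannot be removed.

**Theorem 5.8 (Lower Bound).** There are universal constants $\mu_0,\beta_0,C_0>0$ such that, for every $A\ge1$, some $c_A>0$ has the following property. Let $\mathcal G$ be any connected graph with $N\ge2$, and let $T\ge1$ and $\epsilon$ satisfy $c_A\log^{(T)}(1/\epsilon)\ge1$.

There are a policy class with $n=1$, an initial parameter, and a finite family of finite environments with $\gamma=1/2$. Each environment satisfies Assumptions 3.1, 5.1 and 5.2, with $\mu=\mu_0$, $\beta=\beta_0$, an optimal comparator $\pi^*$, and $\sqrt{\epsilon_{\rm bias}}\le C_0\epsilon$.

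Consider any $T$-phase learner that uses at most $c_A\epsilon^{-2}\log^{(T)}(1/\epsilon)$ episodes. In some environment of the family, with probability at least $1/2$, its output $\hat\pi$ satisfies

$$J(\pi^*)-J(\hat\pi)>A(\epsilon+\sqrt{\epsilon_{\rm bias}}).$$

The same holds for every protocol with this episode budget and fewer than $TD_{\mathcal G}/2$ rounds. The learner may play and output policies outside the class.

**Remark 2 (Optimality).** With $\mathcal O(\epsilon^{-2})$ episodes, Theorem 5.8 forces $\log^{(T)}(1/\epsilon)=\mathcal O(1)$, that is, $T\ge\log^*(1/\epsilon)-\mathcal O(1)$. Thus Theorem 5.6 is optimal in phases up to an additive constant, and Corollary 5.7(a) is optimal in rounds up to a factor $4+o(1)$. For $n=1$, Corollary 5.7(b) is optimal up to the factor $\log^{(T+1)}(1/\epsilon)$. The hard environments have noisy rewards and action sets that grow as $\epsilon\to0$. Theorem 5.6 allows both.

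**Remark 3 (Which bound applies).** Wide phases occur only when $\log(H/\epsilon)>U$. For large actors at moderate accuracy, Theorem 5.5 is the relevant result. It needs $\lceil8H\sqrt{K_0L/\mu}\rceil$ phases, compared with $\lceil12HL/\mu\rceil$ from gradient domination. The former is no larger whenever $K_0\mu\le L$. For a uniform initial policy, $K_0=\sum_i\log|\mathcal A^i|$. Since $\mu\le1/n$, the condition then holds as soon as $n\ge\sum_i\log|\mathcal A^i|$ and $L\ge1$.

**Remark 4 (Costs and scope).** Unlike in Zhang et al. (2025), every agent stores and evaluates the joint policy, and averaging uses a tree instead of gossip. The natural actor runs in polynomial time, given access to policies and scores. The search actor takes time exponential in $n$. The critic serves only as a control variate, which is why its error disappears, and we claim no gain from its accuracy. As in earlier work, the landscape conditions are assumptions that we do not verify for deep actors. Taking $p=\epsilon/H$ gives bounds in expectation, at the cost of a logarithmic factor in samples and no additional phases.

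## 6. Conclusion

Decentralized policy optimization with $\mathcal O(\epsilon^{-2})$ samples takes $\log^*(1/\epsilon)\pm\mathcal O(1)$ phases under gradient domination, with no error floor from the critic. For smooth Fisher-non-degenerate policies, one deployed policy per phase already gives the rate $\exp(-\Omega(T^2))$. We have not optimized the polynomial factors. It remains open whether the additive term of order $n\log n$ in Theorem 5.6 is necessary.

# Appendix

## A. Comparison of Different Algorithms

The table shows the dependence on $\epsilon$ for global optimality above each method's error floor.

| Work | Scenario | Critic | Samples | Outer iterations |
|---|---|---|---|---|
| Gaur et al. (2024) | Single agent | DNN | $\widetilde{\mathcal O}(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-1})$ |
| Mondal and Aggarwal (2024) | Single agent | None | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-1})$ |
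| Ganesh et al. (2025) | Single agent | DNN | $\widetilde{\mathcal O}(\epsilon^{-2})$ | $\mathrm{poly}(1/\epsilon)$ |
| Chen et al. (2022) | MARL | Linear | $\widetilde{\mathcal O}(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-1})$ |
| Zhang et al. (2025) | MARL | DNN | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-1})$ |
| **Theorem 5.5** | MARL | Any bounded | $\widetilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(\sqrt{\log(1/\epsilon)})$ |
| **Theorem 5.6** | MARL | Any bounded | $\mathcal O(\epsilon^{-2})$ | $\le\log^*(1/\epsilon)+\mathcal O(1)$ |
| **Theorem 5.8** | MARL | Any | $\mathcal O(\epsilon^{-2})$ | $\ge\log^*(1/\epsilon)-\mathcal O(1)$ |

## B. Proofs for Section 4

### B.1 Moment and Regularity Bounds

Since $\gamma\le e^{-1/H}$,

$$\mathbb Ee^{3\tau/(4H)}=\frac{(1-\gamma)e^{3/(4H)}}{1-\gamma e^{3/(4H)}}\le\frac{e^{3/4}}{H(1-e^{-1/(4H)})}\le10 .$$

Together with $\tau^j\le(4jH)^je^{\tau/(4H)}$, this gives

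$$\mathbb E[\tau^je^{2h\tau}]\le CH^j,\qquad 1\le j\le6.\tag{B.1}$$

On the ball $\|x-y\|\le h$, each $\rho_k$ with $k<\tau$ is at most $e^{h\tau}$ and is $\tau e^{h\tau}$-Lipschitz. For differentiable policies, $\nabla\rho_k=\rho_k\sum_{j\le k}\psi_x(s_j,a_j)$. We obtain the following bounds on this ball, where the last two Lipschitz constants use Assumption 5.2.

| Statistic | Norm bound | Lipschitz constant in $x$ |
|---|---|---|
| $Z$ | $B\tau e^{h\tau}$ | $B\tau^2e^{h\tau}$ |
| $\nabla Z$ | $B\tau^2e^{h\tau}$ | $B(1+\beta)\tau^3e^{h\tau}$ |
| $\Phi$ | $\tau e^{h\tau}/H$ | $2(1+\beta)\tau^2e^{h\tau}/H$ |

Assumption 3.1 also bounds the total variation distance between $\pi_x(\cdot\mid s)$ and $\pi_{x'}(\cdot\mid s)$ by $1-e^{-\|x-x'\|}\le\|x-x'\|$. Coupling the two trajectories gives

$$|J(x)-J(x')|\le\sum_{k\ge0}\gamma^k(k+1)\|x-x'\|=H^2\|x-x'\|.\tag{B.2}$$

### B.2 Proof of Lemma 4.1

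An episode is a trajectory of $\mathbb P$ truncated at the independent time $\tau$. A change of measure gives

$$\mathbb E_y[\mathbb 1\{k<\tau\}\rho_k(x)\bar\delta_k]=\gamma^k\,\mathbb E_x[\bar r_k+\gamma\bar V(s_{k+1})-\bar V(s_k)].$$

Summing over $k$, the critic terms telescope to $-\bar V(s_0)$. The same change of measure gives $\mathbb E\Phi(x)=F(x)$.

These identities also hold on the ball of radius $2h$. There, $Z$ has Lipschitz constant $B\tau^2e^{2h\tau}$, which is integrable by (B.1). Dominated convergence therefore allows differentiation under the expectation. ∎

Under Assumption 5.2, apply the lemma and the table with zero critics, so that $B=1$. By (B.1), $\nabla J$ is $C(1+\beta)H^3$-Lipschitz on every ball of radius $h$, and hence on $\mathbb R^n$.

### B.3 Uniform Accuracy

**Lemma B.1.** Conditionally on earlier phases, the following bounds hold with probability at least $1-p_t$, simultaneously for all $x\in\mathcal B_t$.

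- For the search actor, $|\hat J(x)-J(x)+\bar V(s_0)|\le\zeta_t$.
- For the natural actor, $\|\hat g(x)-\nabla J(x)\|\le e_t$ and $\|\hat F(x)-F(x)\|\le\mu e_t/H^2$, where $e_t=\mu^{3/2}\epsilon_t/32$.

Moreover, $|\mathcal C_t|\le(7R_t/h)^n$.

*Proof.* We use a standard empirical process bound. Let $f_z$ be random functions indexed by a subset of the radius-$2$ ball of $\mathbb R^q$. Suppose $|f_z|\le\Lambda$ and $|f_z-f_{z'}|\le\Lambda\|z-z'\|$ for a random variable $\Lambda$. Then $M$ independent copies satisfy

$$\mathbb E\sup_z\Big|\frac1M\sum_{l=1}^Mf_z^{(l)}-\mathbb Ef_z\Big|\le C\sqrt{q\,\mathbb E\Lambda^2/M}.\tag{B.3}$$

Indeed, symmetrize and condition on the sample. The resulting process has sub-Gaussian increments of scale $M^{-1}(\sum_l\Lambda_l^2)^{1/2}\|z-z'\|$. The index set has $u$-covering number at most $(C/u)^q$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) and Jensen's inequality give (B.3).

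Fix an anchor $y$. Apply (B.3) to $Z(x)$, $v^\top\nabla Z(x)$ and $v^\top\Phi(x)v$, with $z=((x-y)/h,v)$, $\|x-y\|\le h$ and $\|v\|\le1$. For $\Lambda$, take twice the norm bound in the table plus $h$ times the Lipschitz constant. By (B.1), the expected uniform errors of one group average are at most

$$CBH\sqrt{n/M_t},\qquad CB(1+\beta)H^2\sqrt{n/M_t},\qquad C(1+\beta)\sqrt{n/M_t},$$

respectively.

For each statistic used by the actor, call a group *accurate* if its uniform error is at most one third of the claimed tolerance. For large $C_*$, Markov's inequality shows that a group is accurate with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are accurate, except with probability $e^{-G_t/8}\le p_t/(2|\mathcal C_t|)$. Take a union bound over the anchors and at most two statistics.

On the resulting event, fix $x$ and let $e$ be the tolerance. The ball of radius $2e/3$ around an accurate average contains a majority of the averages. The selected ball therefore has radius at most $2e/3$. It also contains an accurate average, so its center has error at most $e$.

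Finally, the lattice cubes centered at the anchors have disjoint interiors and lie in a ball of radius $R_t+2h\le3R_t$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Comparing volumes gives $|\mathcal C_t|\le(3\sqrt{2\pi e}\,R_t/(2h))^n\le(7R_t/h)^n$. ∎

## C. Proofs of the Upper Bounds

### C.1 Proof of Lemma 5.4

We have $n\mu\le\operatorname{tr}F(\theta_0)\le1$. The performance difference identity (Kakade and Langford, 2002) states that $J(\pi^*)-J(\theta)=H\,\mathbb E_{\nu^*}\mathrm{Adv}_\theta$. By Jensen's inequality and Assumption 5.1, the right side is at most $\mathbb E_{\nu^*}[\psi_\theta]^\top w(\theta)+H\sqrt{\epsilon_{\rm bias}}$. The remaining inequalities follow from $\|\psi_\theta\|\le1$ and $F\succeq\mu I$. The formula for $\nabla K$ follows by dominated convergence. ∎

### C.2 One Step of the Natural Actor

**Lemma C.1.** Suppose Assumptions 5.1 and 5.2 and the event of Lemma B.1 hold. Consider an iteration of the natural actor at $x\in\Omega\cap\mathcal B_t$.

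(i) If the actor stops, then $\Delta(x)\le\epsilon_t$.

(ii) If it moves, then $\Delta(x^+)\le\Delta(x)-\eta_t\mu\|\hat w\|/2$. In particular, $x^+\in\Omega$.

(iii) If it moves and $\Delta(x)\ge\epsilon_t$, then $\|\hat w\|\ge\frac78\Delta(x)$. If also $K(\theta_0)<\infty$, then

$$K(x^+)\le K(x)-\frac{\eta_t\Delta(x)}{2\|\hat w\|}.$$

*Proof.* By (B.2), $\|w\|\le H^2/\mu$. Also $\|\hat F-F\|\le\mu/2$, so $\hat F$ is invertible and $\|\hat F^{-1}\|\le2/\mu$. Therefore

$$\|\hat w-w\|=\big\|\hat F^{-1}\big(\hat g-\nabla J+(F-\hat F)w\big)\big\|\le\frac{4e_t}\mu=\frac{\sqrt\mu\,\epsilon_t}8.\tag{C.1}$$

Lemma 5.4 now gives $\Delta(x)\le\|\hat w\|+\epsilon_t/8$. This proves (i) and the first claim of (iii).

For (ii), write $\|v\|_F^2=v^\top Fv$. Since $\mu I\preceq F\preceq I$ and $\|\hat w\|>\epsilon_t/2$, (C.1) gives $\|\hat w-w\|_F\le\|\hat w\|_F/4$. Hence

$$\nabla J^\top\hat w=w^\top F\hat w\ge\tfrac34\|\hat w\|_F^2\ge\tfrac34\mu\|\hat w\|^2 .$$

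The step increases $J$ by at least $\frac34\eta_t\mu\|\hat w\|-\frac12L_J\eta_t^2$. Since $L_J\eta_t/2\le\mu\epsilon_t/8\le\mu\|\hat w\|/4$, claim (ii) follows.

For the last claim, $K$ is $\beta$-smooth and $\|\nabla K\|\le1$. Lemma 5.4 and (C.1) give $\nabla K^\top\hat w\le-\frac78\Delta(x)$, so

$$K(x^+)-K(x)\le-\frac{7\eta_t\Delta(x)}{8\|\hat w\|}+\frac{\beta\eta_t^2}2 .$$

Using $L_J\ge\beta H^2$ and $\|\hat w\|\le2H^2/\mu$, we get $\beta\eta_t/2\le\mu\epsilon_t/(8H^2)\le\Delta(x)/(4\|\hat w\|)$. This proves (iii). ∎

The actor travels a distance of at most $I_t\eta_t=R_t$. Thus, if $\theta_{t-1}\in\Omega$, the lemma applies at every iteration of phase $t$.

### C.3 Proof of Theorem 5.5

Let $\epsilon$ be the common value of the $\epsilon_t$. It suffices to show $\Delta(\theta_T)\le\epsilon$. Since $\Delta\le H$, we may assume $\epsilon<H$. With probability at least $1-p$, the event of Lemma B.1 holds in every phase.

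On this event, suppose $\Delta(\theta_T)>\epsilon$. By Lemma C.1(ii), every inner iterate has $\Delta>\epsilon$. By part (i), the actor never stops early, so its steps have total length $Th$.

Index all steps by $j$, write $\eta$ for their common length, and put $z_j=\|\hat w_j\|/\Delta(x_j)$. Part (ii) gives $\Delta(x_{j+1})\le\Delta(x_j)e^{-\eta\mu z_j/2}$. Hence

$$\sum_j\eta z_j<\frac2\mu\log\frac H\epsilon .$$

Since $K\ge0$ and $K(\theta_0)\le K_0$, part (iii) gives

$$\sum_j\frac\eta{z_j}\le2K_0 .$$

By the Cauchy–Schwarz inequality,

$$\frac{T^2}{16H^2}=\Big(\sum_j\eta\Big)^2\le\Big(\sum_j\eta z_j\Big)\Big(\sum_j\frac\eta{z_j}\Big)<\frac{4K_0}\mu\log\frac H\epsilon .$$

This contradicts $\epsilon\ge H\exp(-\mu T^2/(64H^2K_0))$. ∎

### C.4 Proof of Theorem 5.6 and Corollary 5.7

**Step 1: Count the phases.** For $u>U$, the inequality $\log x\le x/e$ gives

$$0<n\log\frac{7u}\kappa=n\log\frac{14n}\kappa+n\log\frac u{2n}\le\frac u4+\frac u{2e}\le\frac u2 .$$

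Thus $d_t:=u_{t-1}-u_t\ge\kappa$ in every phase. In particular, $R_t=hd_t/\kappa\ge h$ and $\epsilon_t\le H$. All wide phases come first, and at most $\lceil\min\{L,U\}/\kappa\rceil$ local phases follow.

Put $v_t=u_t/(4n)$ and $a=\log(7n/\kappa)>4$. If phase $t$ is wide, then $v_{t-1}>a$ and $4v_t=a+\log(4v_{t-1})$. If phase $t+1$ is also wide, then $v_t>a$, which forces $a\le\log(4v_{t-1})$. Consequently,

$$v_t\le\tfrac12\log(4v_{t-1})\le\log v_{t-1}.$$

If there are $W\ge1$ wide phases, then $4<v_{W-1}\le\log^{(W)}(H/\epsilon)$. Hence $W\le\log^*(H/\epsilon)$, which proves the bound on $T$.

**Step 2: Count the episodes.** The $u_t$ exceed $-\kappa$ and are at least $\kappa$ apart, where $\kappa\le1/12$. Therefore

$$\sum_te^{-u_t}\le\frac{e^\kappa}{1-e^{-\kappa}}\le\frac2\kappa,\qquad\sum_te^{-u_t/2}\le\frac C\kappa .$$

The first inequality gives $\sum_tp_t\le p$.

In a wide phase, $|\mathcal C_t|\le(7u_{t-1}/\kappa)^n=e^{u_t}$. In a local phase, $|\mathcal C_t|=1\le2e^{u_t}$. Since $\Gamma\ge H^2\ge\epsilon_t^2$, rounding $M_t$ up costs only a constant factor. Hence

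$$\sum_t|\mathcal C_t|G_tM_t\le\frac{C\Gamma}{\epsilon^2}\sum_te^{-u_t}\Big(|u_t|+\log\frac1{\kappa p}\Big)\le\frac{C\Gamma}{\kappa\epsilon^2}\log\frac1{\kappa p}.$$

This is the claimed episode bound.

**Step 3: Find a good point in each ball.** Under Assumption 5.3, every $\theta\in\Omega$ with $\Delta(\theta)>0$ and every $R>0$ satisfy

$$\min_{\|x-\theta\|\le R}\Delta(x)\le e^{-\lambda R}\Delta(\theta).\tag{C.2}$$

We use the penalization argument behind Ekeland's principle. If (C.2) fails, the minimum exceeds $e^{-\lambda'R}\Delta(\theta)$ for some $\lambda'\in(0,\lambda)$. Let $x$ minimize $\log\Delta(x)+\lambda'\|x-\theta\|$ over the ball. Boundary values exceed the value at $\theta$, so $x$ is interior. Also $\Delta(x)\le\Delta(\theta)$, so $x\in\Omega$.

For $x'$ near $x$, minimality gives $\Delta(x')\ge\Delta(x)e^{-\lambda'\|x'-x\|}$. Thus $J(x')-J(x)\le\lambda'\Delta(x)\|x'-x\|$, contradicting Assumption 5.3.

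**Step 4: Induct over the phases.** Suppose the event of Lemma B.1 holds in every phase, which has probability at least $1-p$. We show that $\theta_t\in\Omega$ and $\Delta(\theta_t)\le\epsilon_t$. This holds at $t=0$ with $\epsilon_0=H$.

*Natural actor.* Lemma C.1 keeps all iterates in $\Omega$ and makes $\Delta$ nonincreasing. If the actor stops early, or some iterate has $\Delta\le\epsilon_t$, we are done. Otherwise, parts (ii) and (iii) show that each step multiplies $\Delta$ by at most $e^{-7\mu\eta_t/16}$. Since $\lambda=\mu$ and $R_t=3d_t/\mu$,

$$\Delta(\theta_t)\le e^{-21d_t/16}\epsilon_{t-1}\le\epsilon_t .$$

*Search actor.* An accepted move cannot decrease $J$, so $\theta_t\in\Omega$. After acceptance, $J(\theta_t)$ is within $2\zeta_t$ of the maximum of $J$ on the net. After rejection, it is within $4\zeta_t$. By (B.2), passing from the net to the ball loses at most $\zeta_t$.

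If $\Delta(\theta_{t-1})\le0$, there is nothing more to prove. Otherwise, (C.2) gives

$$\Delta(\theta_t)\le e^{-3d_t}\epsilon_{t-1}+5\zeta_t\le(e^{-2\kappa}+\kappa)\epsilon_t\le\epsilon_t .$$

Since $\epsilon_T\le\epsilon$, Theorem 5.6 follows, and so does Corollary 5.7(a).

For Corollary 5.7(b), use the wide rule for $t<T$ and set $u_T=0$. For $t<T$, we have $u_t=\Theta(\log^{(t+1)}(1/\epsilon))$, which exceeds $U$ for small $\epsilon$. The bound on $\sum_tp_t$ and Step 4 still apply, because $d_t\ge\kappa$. By Step 2, the first $T-1$ phases use $\mathcal O(\epsilon^{-2})$ episodes. The last phase has $|\mathcal C_T|=\mathcal O(u_{T-1}^n)$, $G_T=\mathcal O(\log u_{T-1})$ and $M_T=\mathcal O(\epsilon^{-2})$. ∎

## D. Proof of Theorem 5.8

We hide the good actions in nested intervals, each exponentially shorter than the previous one. A learner can locate only one more interval in each phase.

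**Step 1: Construct the intervals.** Let $\ell\ge100$ be a sufficiently large integer depending only on $A$. Set

$$c_A=e^{-\ell}/3,\qquad \varsigma=c_A\log^{(T)}(1/\epsilon)\ge1,\qquad S=\lfloor\varsigma/\epsilon^2\rfloor .$$

Define integer lengths backward by

$$\ell_{T+1}=0,\qquad\ell_T=\ell,\qquad\ell_{T-1}=\lceil\varsigma e^\ell\rceil,\qquad\ell_{t-1}=\lceil e^{\ell_t}\rceil\quad(1\le t<T).$$

We have $\ell_{T-1}+1\le3\varsigma e^\ell=\log^{(T)}(1/\epsilon)$, and $\ell_{t-1}+1\le e^{\ell_t+1}$ for $t<T$. By backward induction, $100\le\ell_0\le\log(1/\epsilon)$. Also $\ell_t\le\ell_{t-1}/2$ for every $t$.

A *path* $\sigma$ consists of integers $z_0=0,z_1,\dots,z_{T+1}$ with $|z_t-z_{t-1}|\le\ell_{t-1}/4$. Write $z_*=z_{T+1}$ and $\mathcal I_t=[z_t-\ell_t,z_t+\ell_t]$. These intervals are nested.

Let $g$ be the piecewise linear function with $g(z_t\pm\ell_t)=\ell_t/8$ for $0\le t\le T+1$, extended by the constant $\ell_0/8$ outside $\mathcal I_0$. Each linear piece has length between $\frac12$ and $\frac32$ times $\ell_{t-1}-\ell_t$. Thus, within $\mathcal I_0$, the function $g$ increases away from $g(z_*)=0$ with slopes in $[1/12,1/4]$. Put

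$$q=\epsilon e^g,\qquad q_{\max}=\epsilon e^{\ell_0/8}\le\epsilon^{7/8}\le1/4 .$$

Outside $\mathcal I_t$, the function $q$ depends only on $z_1,\dots,z_t$. Inside $\mathcal I_t$, it is at most $\epsilon e^{\ell_t/8}$.

**Step 2: Construct the environments.** Take two nodes at distance $D_{\mathcal G}$. Every node is at distance at least $D_{\mathcal G}/2$ from one of them. Hence one of the two, called agent 1, is at least that far from at least half of the agents. Call those agents *distant*.

Only agent 1 has a choice of action. It has *regular* actions $a\in\mathcal I_0\cap\mathbb Z$. It also has *auxiliary* actions $(\sigma',j')$, one for every path $\sigma'$ and every $j'\in\{1,\dots,100S\}$.

An environment is indexed by a pair $(\sigma,j)$. A regular action $a$ has gap $q(a)$. The auxiliary action $a^*=(\sigma,j)$ has gap $0$, and all other auxiliary actions have gap $q_{\max}$.

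At $s_0$, action $a$ leads to a state labeled $a$. There, all distant agents receive the same Bernoulli reward with mean $1/2-\mathrm{gap}(a)$. The process then stays in an absorbing state until the next restart. All other rewards are zero. Consequently, playing $a^*$ at $s_0$ is optimal, and

$$J(\pi^*)-J(\pi)=\omega\,\mathbb E_{a\sim\pi(\cdot\mid s_0)}\mathrm{gap}(a),\tag{D.1}$$

where $\omega\in[1/4,1/2]$ is $\gamma$ times the fraction of distant agents.

**Step 3: Construct the policy on regular actions.** Away from $s_0$, the policy is uniform and independent of $\theta$. Both the score and the advantage vanish there.

Let $X$ have the logistic density $f(x)=e^{-x}/(1+e^{-x})^2$. It satisfies $f(x)\le e^{-|x|}$ and $|f'|,|f''|\le f$. Let $P_\theta$ be the law of $\lfloor\theta+X\rfloor$ clipped to $\mathcal I_0$, and take $\theta_0=0$. The first two derivatives of $P_\theta(a)$ are bounded in absolute value by $P_\theta(a)$. So the score of $P_\theta$ is bounded and Lipschitz, and its Fisher information $F_0$ satisfies $F_0\le1$ and $|F_0'|\le3$.

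For $\theta\in\mathcal I_0$, choose an integer $k\in(-\ell_0,\ell_0]$ with $|k-\theta|\le1$. The Cauchy–Schwarz inequality gives

$$F_0(\theta)\ge\big(\partial_\theta P_\theta(a\ge k)\big)^2=f(k-\theta)^2\ge f(1)^2.\tag{D.2}$$

The mean gap under $P_\theta$ is $\bar q(\theta)=\mathbb E\,q(\lfloor\theta+X\rfloor)$. Since $g$ is $\frac14$-Lipschitz, $cq\le\bar q\le Cq$ on $\mathbb R$. Moreover, $|\bar q'|,|\bar q''|\le\bar q$, and

$$\bar q'(\theta)=\sum_{k\in\mathbb Z}\big(q(k)-q(k-1)\big)f(k-\theta).$$

Suppose $z_*\le\theta<\ell_0$. Terms with $k>z_*$ are nonnegative, and the term $k=\lfloor\theta\rfloor+1$ is at least $cq(\theta)$. Terms with $k\le z_*$ have total absolute value at most $\sum_{i\ge0}\epsilon e^{(i+1)/4}e^{-i}\le C\epsilon$. The case $-\ell_0<\theta\le z_*$ is symmetric, using $k=\lceil\theta\rceil$. By continuity at the endpoints,

$$\bar q\le C(|\bar q'|+\epsilon)\quad\text{on }\mathcal I_0.\tag{D.3}$$

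The slope bound also gives $g(0)\le\ell_0/8-\ell_0/12$, so $\bar q(0)\le Cq_{\max}e^{-\ell_0/12}$. For sufficiently large $\ell$, it follows that

$$\bar q(\theta)\ge cq_{\max}\ge2\bar q(0)\quad\text{for }\theta\notin\mathcal I_0.\tag{D.4}$$

**Step 4: Enforce compatibility.** For each path $\sigma$, with its function $\bar q$, define on $\mathcal I_0$

$$\chi_\sigma=-\frac{F_0\,\bar q\,\bar q'}{(\bar q')^2+\epsilon^2}.$$

By (D.3), each of $\bar q$, $|\bar q'|$ and $|\bar q''|$ is at most $C\sqrt{(\bar q')^2+\epsilon^2}$. Hence $|\chi_\sigma|,|\chi_\sigma'|\le C$, and

$$\Big|\bar q+\frac{\bar q'\chi_\sigma}{F_0}\Big|=\frac{\bar q\,\epsilon^2}{(\bar q')^2+\epsilon^2}\le C\epsilon.\tag{D.5}$$

Extend $\chi_\sigma$ to $\mathbb R$ by interpolating linearly to zero over one unit on each side of $\mathcal I_0$.

At $s_0$, give regular action $a$ the weight $P_\theta(a)$. Give auxiliary action $(\sigma',j')$ the weight $\alpha\exp(\int_0^\theta\chi_{\sigma'})$, for a small $\alpha>0$. Normalizing these weights defines $\pi_\theta$. This policy class is the same in every environment.

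There are finitely many auxiliary actions, and each $\chi_{\sigma'}$ has compact support. So, as $\alpha\to0$, the total auxiliary weight and its first two derivatives (the second almost everywhere) tend to zero uniformly in $\theta$. Let $\bar q_\alpha$ and $F_\alpha$ be the mean gap and the Fisher information of $\pi_\theta(\cdot\mid s_0)$. Uniformly in $\theta$ and in the environment,

$$\bar q_\alpha\to\bar q,\qquad\bar q_\alpha'\to\bar q',\qquad F_\alpha\to F_0,\qquad\psi_\theta(s_0,a^*)\to\chi_\sigma .$$

Fix $\alpha$ small enough. All scores are then bounded and Lipschitz with universal constants. By (D.4), $\Omega\subset\mathcal I_0$. By (D.2), $F=(1-\gamma)F_\alpha\ge c$ on $\Omega$. By (D.1) and (D.5), for $\theta\in\Omega$,

$$\big|\mathrm{Adv}_\theta(s_0,a^*)-(1-\gamma)w(\theta)\psi_\theta(s_0,a^*)\big|=\omega\Big|\bar q_\alpha+\frac{\bar q_\alpha'\,\psi_\theta(s_0,a^*)}{F_\alpha}\Big|\le C_0\epsilon .$$

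Thus $\sqrt{\epsilon_{\rm bias}}\le C_0\epsilon$. Finally, rescale $\theta$ by a universal constant so that the scores are at most $1$. This leaves the compatibility error unchanged, and all stated assumptions now hold.

**Step 5: Bound the information gained in each phase.** Draw $j$ and the offsets $z_t-z_{t-1}$ independently and uniformly. We may give the learner $S$ episodes in every phase. We may also reveal a reward for every action played at $s_0$, even if a restart intervenes. Consider three joint laws of the environment, the transcript and the output:

- $\mathsf P$ is the true law.
- $\mathsf P'$ is the law when $a^*$ generates rewards with gap $q_{\max}$, like every other auxiliary action.
- $\mathsf Q$ is the same as $\mathsf P'$, except that during phase $t$ all regular actions in $\mathcal I_t$ generate rewards with gap $0$.

Under $\mathsf P'$, the transcript is independent of $j$, so $a^*$ is played with probability at most $TS/(100S)$ in the enlarged experiment. The original learner plays at most $S$ episodes in total, so it plays $a^*$ with probability at most $0.01$. By coupling, the laws of the environment and output under $\mathsf P$ and $\mathsf P'$ are within $0.01$ in total variation.

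Under $\mathsf Q$, rewards before phase $t$ depend on the environment only through $z_1,\dots,z_{t-1}$. Given these values, the actions of phase $t$ are independent of $z_t$, which is uniform on at least $\ell_{t-1}/4$ integers. Each action of that phase therefore lies in $\mathcal I_t$ with probability at most $4(2\ell_t+1)/\ell_{t-1}$.

For $0\le x\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-x)\big)=-\tfrac12\log(1-4x^2)\le3x^2.$$

The chain rule now gives

$$
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P')\le12\varsigma\sum_{t=1}^T\frac{(2\ell_t+1)e^{\ell_t/4}}{\ell_{t-1}}\le12\sum_{k\ge100}k(2k+1)e^{-3k/4}<10^{-4}.
$$

For $t=T$, we used $\ell_{T-1}\ge\varsigma e^\ell$. For $t<T$, we used $\ell_{t-1}\ge e^{\ell_t}$ and $\varsigma\le\ell_t$. The integers $\ell_1,\dots,\ell_T$ are distinct and at least $100$. By Pinsker's inequality, $\mathsf Q$ and $\mathsf P'$ are within $0.01$ in total variation.

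**Step 6: Bound the value of the output.** Call an action *good* if it is $a^*$ or a regular action within $\ell/100$ of $z_*$. Every other action has gap at least $\epsilon e^{\ell/1200}$.

Under $\mathsf Q$, the pair $(\hat\pi,z_T)$ is independent of $j$ and of $z_*-z_T$. The expected mass that $\hat\pi(\cdot\mid s_0)$ places on good actions is therefore at most

$$\frac{\ell/50+1}{\ell/4}+\frac1{100S}\le0.13 .$$

By Markov's inequality, this mass is below $1/2$ with $\mathsf Q$-probability at least $0.74$. By Step 5, the same event has $\mathsf P$-probability at least $0.72$. Hence it has probability at least $1/2$ in some fixed environment. On this event, (D.1) gives

$$J(\pi^*)-J(\hat\pi)\ge\tfrac18\epsilon e^{\ell/1200}>A(1+C_0)\epsilon\ge A(\epsilon+\sqrt{\epsilon_{\rm bias}}),$$

provided $\ell$ is large enough in terms of $A$.

**Step 7: Pass from phases to rounds.** States and actions reveal no reward information that agent 1 does not already have. Rewards therefore reach agent 1 only through messages, which takes at least $k_0=\lceil D_{\mathcal G}/2\rceil$ rounds.

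A protocol with $R$ rounds splits its episodes into $R+1$ segments. Group these into consecutive blocks of $k_0$ segments. No reward from a block can affect an action in the same block, so the protocol is a learner with $\lfloor R/k_0\rfloor+1$ phases. If $R<TD_{\mathcal G}/2$, this number is at most $T$, and Steps 5 and 6 apply. ∎
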